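# UNDOING CENSORING IN CONDITIONAL DENSITY ESTIMATION FOR STRONGLY MIXING DATA: AN EXAMPLE AND A DOUBLY EXPONENTIAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

Benkhaled, Madani and Khardani (2020) gave the limit law of the local linear conditional density estimator for functional, α-mixing and right-censored data. In their theorem, censoring inflates the variance and confines estimation to the follow-up period. We show that their dependence hypotheses force neither loss. For every marginal law whose lifetime density has bounded variation, we construct a stationary, pairwise independent sequence with arbitrarily small mixing coefficients in which any three lifetimes determine all those between them. On these sequences, under standard smoothing conditions, a single estimator has the complete-data limit law, even beyond the end of follow-up.

We then determine how far such recovery can go when lifetimes are recorded with finite entropy $R$. The task is to decide, without using the curves, whether a lifetime fell in a fixed interval. Take bounded continuous lifetimes with $\alpha(k)\le\exp(-b^k)$ for large $k$, and the least favourable censoring law with censoring rate $c$. If $bc<1$, the error probability can be zero. If $bc>1$, it is always positive, and its optimal exponent of decay in $R$ is $\log(1/c)/\log(bc)$.

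*Key words:* Conditional density, Erasure code, Functional censored data, Local linear estimator, Lower bound, Mixing data.

## 1. Introduction

Local linear fitting is a standard way to estimate the density $f^x(y)$ of a response $Y$ given a covariate $X=x$. Fan et al. (1996) introduced the double-kernel method for time series. Barrientos-Marin et al. (2010) carried local linear fitting to semi-metric spaces, and Demongeot et al. (2013) applied it to the conditional density. Xiong et al. (2018) proved asymptotic normality for functional time series.

When $Y$ is a lifetime, it may be hidden by a censoring time with survival function $\overline G$. Xiong and Ou (2019) studied this situation for dependent data with a real covariate, and Benkhaled et al. (2020) did so with a functional covariate. The theorem of Benkhaled et al. differs from the complete-data theorem in two respects: the variance is divided by $\overline G(y)$, and $y$ must precede the end of follow-up.

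Their estimator uses censored records only to estimate $\overline G$ and the design matrix. Yet auxiliary variables can restore information lost to censoring (Robins and Rotnitzky, 1992), and in a dependent sample the neighbouring lifetimes are such variables. We ask how much they can restore when the dependence is weak in the following sense.

**Definition 1.** For a stationary sequence $(V_i)_{i\in\mathbb Z}$, put
$$\alpha(k)=\sup\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|:\ E\in\sigma(V_i,i\le0),\ E'\in\sigma(V_i,i\ge k)\}.$$
The sequence is α-mixing if $\alpha(k)\to0$.

Several kinds of recoverable sequences are known. Missing values of band-limited sequences can be reconstructed (see Dokuchaev, 2017), and Joffe (1971) constructed a pairwise independent sequence determined by any two of its terms. Such sequences are predictable, hence not mixing. Kieffer (1981) obtained stationary codes that pass through noisy channels without error, with no prescribed mixing rate. Closest to our work, Bradley (1986) and Burton et al. (1996) constructed mixing sequences in which every finite stretch is determined by the remaining terms. Censoring, however, removes a positive proportion of all terms.

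We first show that censoring can be undone entirely under the dependence hypotheses of Benkhaled et al., at any mixing rate. We then show that, for records of finite entropy, there is a sharp doubly exponential limit on the mixing rate, fixed by the censoring rate. We know of no earlier result of this kind. The proofs borrow three tools: secret sharing through inner products (Chor and Goldreich, 1988; Davì et al., 2010), small-bias distributions (Naor and Naor, 1993), and the fractional-power union bound of Gallager (1965).

Section 2 describes the model and Section 3 lists the hypotheses. Section 4 states the results, which are proved in Section 5.

## 2. The model

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be stationary, and let $F$ be the distribution function of $Y_i$. The censoring times $C_i$ are i.i.d. with distribution function $G$ and independent of this sequence. We observe $X_i$, $T_i=\min(Y_i,C_i)$ and $\Delta_i=\mathbf 1\{Y_i\le C_i\}$.

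Let $\beta$ and $\delta$ be locating functions, with $|\delta|$ the semi-metric, and set
$$K_i=K\Big(\frac{\delta(x,X_i)}{h_K}\Big),\qquad z_i=\Big(1,\frac{\beta(X_i,x)}{h_K}\Big)^t,\qquad H_i=H\Big(\frac{y-Y_i}{h_H}\Big).$$
The complete-data local linear estimator and its population version are
$$\widehat\theta_n=\Big(\sum_{i=1}^nK_iz_iz_i^t\Big)^{-1}\sum_{i=1}^n\frac{K_iz_iH_i}{h_H},\qquad \theta_n=\big(\mathbb E[K_1z_1z_1^t]\big)^{-1}\frac{\mathbb E[K_1z_1H_1]}{h_H}.\tag{1}$$
The first coordinate of $\theta_n$ is $f^x(y)$ plus the smoothing bias. Benkhaled et al. replace $H_i$ by $\Delta_iH_i/\overline G_n(T_i)$, where $\overline G_n$ is the Kaplan–Meier estimator.

To describe limited precision, call a Borel map $Q$ from $\mathbb R$ to a countable set a *recording rule*. Its *rate* is the entropy $\operatorname{Ent}Q(Y_0)$. Rounding is one example. The record of subject $i$ is
$$O_i=(1,Q(Y_i))\ \text{ if }\Delta_i=1,\qquad O_i=(0,C_i)\ \text{ otherwise}.$$
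Fix an interval $\mathcal J$ and write $g_i=\mathbf 1\{Y_i\in\mathcal J\}$. Define
$$e(R)=\inf\mathbb P(\widehat g\ne g_0),$$
where the infimum is over all rules of rate at most $R$ and all functions $\widehat g$ of $(O_i)_{i\in\mathbb Z}$. The curves are left out because they might reveal the lifetimes directly.

For the uniform kernel and $\mathcal J=[y-h_H,y+h_H]$, we have $g_i=2H_i$. Thus $e(R)$ measures, at a fixed bandwidth, how well the responses in (1) can be restored.

## 3. Notations and hypotheses

We write $\phi=\mathbb P(|\delta(x,X_1)|\le h_K)$, $\mathbb F_q$ for the field with $q$ elements, and $M$ for a constant that may vary. Distances between laws are in total variation. Throughout, $b>1$ and $0<c<1$.

**(A1)** $X$ takes values in a standard Borel space, and $Y$ has a density of bounded variation.

**(A2)** $K\ge0$ is bounded and vanishes outside $[-1,1]$, $H$ is a bounded density, and $|\beta(u,x)|\le M|\delta(x,u)|$. The function $(u,v)\mapsto f^u(v)$ is bounded, and continuous at $(x,y)$.

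**(A3)** $h_K,h_H,\phi\to0$ and $nh_H\phi\to\infty$. Also $\phi^{-1}\mathbb E[K_1z_1z_1^t]\to\mathbf S$ and $\phi^{-1}\mathbb E[K_1^2z_1z_1^t]\to\mathbf V$, with $\mathbf S$ invertible.

**(A4)** $F$ is continuous and $0<\mathbb P(Y_0\in\mathcal J)<1$.

**(A5)** The lifetimes satisfy $\alpha(k)\le\exp(-b^k)$ for all large $k$.

**(A6)** $\mathbb P(F(C_0)=0)\ge c$.

**(A7)** $\mathbb P(C_0<Y_0)\le c$.

**Remark 1.** Hypothesis (A7) bounds the censoring rate. Hypothesis (A6) says that a proportion at least $c$ of the subjects leave before any failure is possible. If $F$ has bounded support, both hold when $G$ puts mass $c$ to the left of that support and the rest to its right.

## 4. Main results

**Theorem 1.** *Let $r\ge2$, and let $(\varepsilon_k)_{k\ge1}$ be any positive numbers. There are Borel maps $\Psi_{\mathbf t}$, indexed by the integer patterns $\mathbf t=(0=t_0<\dots<t_r)$, with the following property. Every law of $(X,Y)$ satisfying (A1) is the marginal law of a stationary sequence $(X_i,Y_i)$ such that:*

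*(i) any $r$ terms are independent;*

*(ii) $\alpha(k)\le\varepsilon_k$ for all $k\ge1$;*

*(iii) almost surely, $(Y_i,Y_{i+1},\dots,Y_{i+t_r})=\Psi_{\mathbf t}(Y_{i+t_0},\dots,Y_{i+t_r})$ for all $i$ and $\mathbf t$.*

Apply these maps to the first $r$ uncensored lifetimes and the last one. This restores every lifetime between the first and last uncensored indices. Let $\widetilde\theta_n$ be the estimator (1) computed over that range, or zero if it is undefined. It uses no knowledge of $F$, $G$ or $f^x$.

**Corollary 1.** *Take a sequence from Theorem 1 with $\varepsilon_k\le e^{-k}$. Assume (A2), (A3) and $\mathbb P(Y_0\le C_0)>0$. Then $\mathbb P(\widetilde\theta_n=\widehat\theta_n)\to1$ and*
$$(nh_H\phi)^{1/2}(\widetilde\theta_n-\theta_n)\xrightarrow{D}N\Big(0,\ f^x(y)\int H^2(t)\,dt\ \mathbf S^{-1}\mathbf V\mathbf S^{-1}\Big).$$
*This holds even if $\overline G(y)=0$.*

**Remark 2.** These sequences satisfy (H3), (H4)(i) and (H9) of Benkhaled et al. For given bandwidths they also satisfy (H4)(ii), if $\varepsilon_k$ decreases fast enough. The estimator is specific to these sequences, since i.i.d. data meet the same hypotheses and allow no reconstruction.

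**Remark 3.** The range in (iii) cannot be extended when the $\varepsilon_k$ are below $1/4$, because exact extrapolation by $k$ steps gives $\alpha(k)=1/4$. Nor can α-mixing be replaced by absolute regularity, which would make $Y_0$ asymptotically independent of $(Y_i)_{|i|\ge k}$.

The maps $\Psi_{\mathbf t}$ read infinitely many digits. At a finite rate, mixing does limit recovery. Put
$$\gamma=\frac{\log(1/c)}{\log(bc)}\ \text{ if }bc>1,\qquad\gamma=\infty\ \text{ if }bc=1.$$

**Theorem 2.** *Assume (A4)–(A6) and $bc>1$. For every $\gamma'>\gamma$ there is $c_0>0$ such that*
$$e(R)\ge c_0(1+R)^{-\gamma'}\qquad\text{for all }R\ge0.$$

**Theorem 3.** *Let $F$ and $\mathcal J$ satisfy (A4).*

*(a) If $bc<1$, there is a stationary sequence with marginal $F$ satisfying (A5), and a rule of finite rate, such that the records determine every $g_i$ almost surely for every $G$ satisfying (A7).*

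*(b) If $bc\ge1$ and $\gamma'<\gamma$, there is a stationary sequence with marginal $F$ satisfying (A5) such that $e(R)\le M(1+R)^{-\gamma'}$ for all $R$ and every $G$ satisfying (A7).*

Together with Remark 1, these theorems give the threshold.

**Corollary 2.** *Let $F$ have bounded support, assume (A4), and let $e^*(R)$ be the supremum of $e(R)$ over the laws $G$ satisfying (A7). Consider all stationary sequences with marginal $F$ that satisfy (A5). If $bc<1$, one of them has $e^*(R)=0$ for some finite $R$. If $bc>1$, none does, and over these sequences*
$$\sup\ \liminf_{R\to\infty}\frac{\log(1/e^*(R))}{\log R}=\frac{\log(1/c)}{\log(bc)}.$$

**Remark 4.** The sequences of Theorem 3 are not claimed to satisfy (H9), and the rule in part (a) takes infinitely many values. We leave open whether a finite-valued rule suffices, and whether zero error is possible when $bc=1$.

## 5. Appendix

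We use three elementary lemmas, proved at the end. Lemmas 1 and 3 are standard (Chor and Goldreich, 1988; Naor and Naor, 1993).

**Lemma 1.** *Let $a,a'\in\mathbb F_q^\nu$ and $w\in\mathbb F_q$ be independent and uniform. For functions $\varphi,\psi$ with values in $[0,1]$,*
$$|\mathbb E[\varphi(a)\psi(a',a\cdot a')]-\mathbb E[\varphi(a)\psi(a',w)]|\le q^{1-\nu/2}.$$

**Lemma 2.** *Let $\xi$ take countably many values, and let the α-coefficient between $\xi$ and $\xi'$ be at most $e^{-t}$, where $t>0$. Then the law of $(\xi,\xi')$ is within $2(\operatorname{Ent}\xi+1)/t$ of the product of its marginals.*

**Lemma 3.** *For $N\ge1$ and $\eta>0$ there is a law on $\mathbb F_2^N$, with at most $\lceil2(N+1)/\eta^2\rceil$ atoms, that gives every subspace of codimension $k$ probability at most $2^{-k}+\eta$.*

We also use the fact that randomising the past and the future separately, with independent noises, cannot increase $\alpha(k)$. This holds because $\alpha(k)$ bounds the covariance of $[0,1]$-valued functions.

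### Proof of Theorem 1

**Step 1. Construction.** List the patterns so that each occurs infinitely often. At stage $s$ we define a stationary, $r$-wise independent sequence $Y_i^{(s)}$ with the marginal law of $2^{-L_s}\lfloor2^{L_s}Y\rfloor$. Start with $L_0=0$ and an i.i.d. sequence.

Let $\mathbf t$ be the pattern of stage $s$, and put $d_s=t_r$. Let $\mu_i$ list the values $Y_j^{(s-1)}$, $i\le j\le i+d_s$, clipped to $[-s,s]$. There are finitely many possible lists, so we encode them in a field $\mathbb F_q$ of characteristic 2. Choose $\nu$ with
$$2d_sq^{1-\nu/2}\le2^{-s}\min_{k\le d_s}\varepsilon_k.$$
For each $i$, draw independent uniform $a_i,a_i'\in\mathbb F_q^\nu$ and $w_{i,0},\dots,w_{i,r-1}\in\mathbb F_q$, and put
$$w_{i,r}=\mu_i+a_i\cdot a_i'+w_{i,0}+\dots+w_{i,r-1}.$$
Give $w_{i,l}$ to site $i+t_l$, $a_i$ to site $i$, and $a_i'$ to site $i+d_s$. Every site receives a binary word of the same length, which we call $L_s-L_{s-1}$. None of these parameters depends on $F$.

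For each $i$, any set of $r$ sites misses at least one $w_{i,l}$. The words of those sites are therefore independent, uniform, and independent of all earlier stages.

At each site separately, use a maximal coupling to change the word into one with the conditional law, under $F$, of the next $L_s-L_{s-1}$ binary digits. Append the result to $Y_i^{(s-1)}$. This defines $Y_i^{(s)}$ with the required properties. Put $Y_i=\lim_sY_i^{(s)}$. Finally, draw the $X_i$ independently from the conditional laws of $X$ given $Y=Y_i$. This proves (i).

**Step 2. Recovery.** The probability that a given word is changed at stage $s$ is at most the $L^1$ distance between the density of $Y$ and its averages over dyadic intervals of length $2^{-L_{s-1}}$. By (A1), this is $O(2^{-L_{s-1}})$, which is summable. So only finitely many words are changed at each site, almost surely.

At every sufficiently late stage with pattern $\mathbf t$, the digits of $Y_{i+t_0},\dots,Y_{i+t_r}$ therefore yield $\mu_i$. Define $\Psi_{\mathbf t}$ as the limit of the decoded lists, or zero if there is no limit. This proves (iii).

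**Step 3. Mixing.** Let $\alpha_s$ be the coefficients at stage $s$. Take events $E$ and $E'$ depending on the stage-$s$ variables at sites $\le0$ and $\ge k$, respectively.

At most $d_s$ indices satisfy $i\le0$ and $i+d_s\ge k$, and none do if $d_s<k$. For these indices, replace the $w_{i,r}$ one at a time by independent uniform variables. Given all underlying variables except $a_i,a_i'$, the event $E$ depends on $a_i$, and $E'$ depends on $(a_i',w_{i,r})$. By Lemma 1, each replacement changes $\mathbb P(E\cap E')$ and $\mathbb P(E')$ by at most $q^{1-\nu/2}$.

The remaining indices do not link the two sides. If $i+d_s\le0$ or $i\ge k$, everything involved lies on one side. Otherwise $w_{i,0}$ or $w_{i,r}$ lies in the gap, and the variables outside the gap are independent and uniform. After the replacements, the two sides are thus separate randomisations of the two sides at stage $s-1$. Hence
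$$\alpha_s(k)\le\alpha_{s-1}(k)+2^{-s}\varepsilon_k.$$
Summing over $s$ and approximating events by events of finite stage gives (ii). Attaching the $X_i$ does not increase the coefficients. ∎

### Proof of Corollary 1

By ergodicity and stationarity, the numbers of censored indices at the start and at the end of the sample are bounded in probability, and the number of uncensored indices tends to infinity. Each index has $K_i\ne0$ with probability at most $\phi\to0$. So the sums defining the two estimators agree with probability tending to one.

Pairwise independence gives $(n\phi)^{-1}\sum K_iz_iz_i^t\to\mathbf S$ in probability. Put $p=h_H\phi$ and $\xi_i=K_iz_i(H_i-h_Hz_i^t\theta_n)$. Since $\theta_n=O(1)$, the $\xi_i$ are bounded. They are centred and pairwise independent, with
$$\mathbb E\|\xi_1\|=O(p),\qquad p^{-1}\mathbb E[\xi_1\xi_1^t]\to f^x(y)\int H^2(t)\,dt\ \mathbf V.$$

Use big blocks of length $\ell=\lceil\log^2n\rceil$ separated by $\lceil2\log n\rceil$ terms. The $o(n)$ omitted terms are uncorrelated, hence negligible. By Volkonskii and Rozanov (1959), treating the big blocks as independent changes the characteristic function by at most $16n\,\alpha(\lceil2\log n\rceil)\to0$.

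The third absolute moment of a big block is $O(\ell p+\ell^3p^2)$. The Lyapunov ratio is therefore $O((np)^{-1/2}+\ell^2n^{-1/2})\to0$. Thus $(np)^{-1/2}\sum\xi_i$ is asymptotically normal, and Slutsky's lemma completes the proof. ∎

### Proof of Theorem 2

Fix a rule of rate at most $R$, a number $\vartheta\in(1/c,b)$ and an integer $N\ge2$. Put $\pi_0=\min\{\mathbb P(g_0=0),\mathbb P(g_0=1)\}$. Call site $t$ *blank* if $F(C_t)=0$. Given the censoring times, each record is a function of its lifetime with entropy at most $R+1$, and blank records are constant.

**Step 1. Distant records are almost useless.** Let $\mathcal G_k$ be the event that, for every $j\ge k$, both $(\vartheta^j,\vartheta^{j+1}]$ and its mirror image contain a run of $j$ blank sites. The probability that one such interval has no run is at most $\exp(-M^{-1}(c\vartheta)^j/j)$ for large $j$. Hence $\mathbb P(\mathcal G_k)\ge1/2$ for large $k$.

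Condition on censoring times in $\mathcal G_k$ and select one run in each interval. Call the sites between the two runs of length $k$ *central*. Start with the central lifetimes, and add the stretches of records between successive runs one at a time, moving outwards.

The stretch between runs $j$ and $j+1$ has entropy at most $(R+1)\vartheta^{j+2}$. Everything already included lies on one side of it, at distance greater than $j$. By Lemma 2 and (A5), summed over $j\ge k$, the joint law is within
$$\eta=M(R+1)(\vartheta/b)^k$$
of a law under which the non-central records are independent of the central lifetimes. These records can therefore reduce an error probability by at most $\eta$.

**Step 2. Some gap of length about $k$ cannot be filled.** Let $O_u^-$ and $O_v^+$ be the central records at sites $\le-u$ and $\ge v$. Let $\epsilon(u,v)$ be the least error probability in guessing $g_0$ from them. Enlarging $M$ if necessary, Lemma 2 puts the law of $(O_u^-,O_v^+)$ within $\eta$ of the product law whenever $u+v\ge k$.

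We claim that, for $u+v\ge k$, $u'\ge u$ and $v'\ge v$,
$$\epsilon(u',v')\le2\epsilon(u,v')+\epsilon(u',v)+2\eta.\tag{2}$$
Let $\varphi$ and $\psi$ be optimal guesses from $(O_u^-,O_{v'}^+)$ and $(O_{u'}^-,O_v^+)$. Under the product law, they are conditionally independent given $(O_{u'}^-,O_{v'}^+)$. Let $\chi$ be the conditionally more likely value of $\varphi$. Under that law, $\{\varphi\ne\chi\}$ is no more probable than $\{\varphi\ne\psi\}$. Under the true law, therefore,
$$\mathbb P(\varphi\ne\chi)\le\epsilon(u,v')+\epsilon(u',v)+2\eta,$$
and (2) follows by using $\chi$ as the guess.

Put $w=\lceil k/N\rceil$ and $E_s=\max\{\epsilon(iw,jw):1\le i,j\le N,\ i+j=s\}$. By (2), $E_s\le3E_{s-1}+2\eta$ for $N+2\le s\le2N$. Two applications of Lemma 2 give $E_{2N}\ge\pi_0-2\eta$. If $\eta\le3^{-N}\pi_0/4$, it follows that
$$E_{N+1}-\eta\ge3^{-N}\pi_0.\tag{3}$$
This condition on $\eta$, and the earlier requirements that $k$ be large, can be met with $k=\log(R+1)/\log(b/\vartheta)+O(1)$.

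**Step 3. Averaging.** For $1\le i\le N$, let $e_i$ be the least conditional error probability, given the censoring times, of a guess based on all records outside $(-iw,(N+1-i)w)$. It depends only on the censoring times outside that interval. By Step 1 and (3), some $i$ has $\mathbb E[e_i]\ge3^{-N}\pi_0/(2N)$.

Independently of $e_i$, all sites of the interval are blank with probability at least $c^{(N+1)w}$. On that event, every guess has conditional error at least $e_i$. Hence
$$e(R)\ge\frac{3^{-N}\pi_0}{2N}\,c^{(N+1)w}\ge c_0(1+R)^{-(1+1/N)\log(1/c)/\log(b/\vartheta)}.$$
Take $N$ large and $\vartheta$ close to $1/c$. ∎

### Proof of Theorem 3

We cut the time axis at random into blocks at many scales, and give each block a checksum of fixed length. Across a gap, checksums at small scales will be exactly uniform, while those at large scales will be hidden by Lemma 1.

**Step 1. Construction.** Fix $B\in(1,1/c)$, $\varepsilon\in(0,1/4)$ and $c<c'<c''<1/B$. For an integer $d$, put
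$$A=B^{(1-4\varepsilon)d},\qquad\lambda=4B^{-(1-3\varepsilon)d},\qquad\Lambda=\lambda^{-1/\varepsilon},$$
$$\kappa=d+\lceil\log_2A\rceil,\qquad\rho=(\kappa+1)d,\qquad q=2^\rho.$$
Take $d$ so large that $A\ge\max(2,B)$ and $900\lambda A\le1$. An integer $m$ will be taken large in terms of these constants. For $j\ge1$, put
$$p_j=m^{-2}A^{-j},\qquad k_j=(d+1)j+m,\qquad n_j=\lceil2\Lambda/p_j\rceil,\qquad\eta_j=\frac{p_j}{4\Lambda qn_j}.$$
Let $\nu_j$ be the least integer with $q^{1-\nu_j/2}\le2^{-j-1}\exp(-b^{k_j+m})$.

Partition $\mathbb R$ into finitely many intervals, called *cells*, of $F$-mass at most $c'-c$, so that $\mathcal J$ is a union of cells. At each site $t$ draw the following, all independently:

- a cell $\Gamma_t$, according to $F$;
- a uniform vector $U_t\in\mathbb F_2^\kappa$;
- for each level $j\ge1$, a *$j$-mark*, present with probability $p_j$.

A $j$-mark carries independent uniform variables $a,a'\in\mathbb F_q^{\nu_j}$ and $w\in\mathbb F_q$. It also carries an independent *key* $(W_0,\dots,W_{n_j-1})$ of $\rho\times(\kappa+1)$ binary matrices, drawn jointly from the law of Lemma 3 with $\eta=\eta_j$. Set $W_u=0$ for $u\ge n_j$.

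Put $V_t=(U_t,\mathbf 1\{\Gamma_t\subset\mathcal J\})$. Consecutive $j$-marks $l<i$ define a *$j$-block* $I=(l,i]$. Using the key at $i$ and identifying $\mathbb F_2^\rho$ with $\mathbb F_q$, define its checksum by
$$P_I=a_l\cdot a_i'+w_l+W_I(V),\qquad W_I(V)=\sum_{t\in I}W_{i-t}V_t.\tag{4}$$

Order the blocks by right endpoint and then by level. Call a $j$-block $I$ *void* in either of two cases:

- $|I|>n_j$;
- for some $J\ge j$ and some $k_J$ consecutive sites in $I$, the $\rho$ coordinates of $W_I$, viewed as linear forms in the $U_t$ of those sites, are linearly dependent modulo the corresponding forms of the earlier blocks of level at most $J$ that contain those sites.

For a void block, replace $P_I$ by an independent uniform variable. Whether $I$ is void depends only on the positions, levels and keys of the marks in $[l,i]$.

In the second case, at most $J-1$ earlier blocks are involved. Condition on the positions of all marks and on the earlier keys. If $|I|\le n_j$, Lemma 3 and a union bound give
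$$\mathbb P(I\text{ is void}\mid\cdot)\le|I|\Big(\sum_{J\ge j}2^{\rho J-\kappa k_J}+n_jq\eta_j\Big)\le\frac{p_j|I|}{2\Lambda}\tag{5}$$
for large $m$, since $2^{\rho J-\kappa k_J}\le2^{-m}A^{-J}$. The final bound is trivial if $|I|>n_j$.

Let $Z_t$ consist of everything drawn at $t$ and the checksums of the blocks ending at $t$. Then $Z_t^*=(Z_{t-m},\dots,Z_t)$ is stationary and takes countably many values. Since $F$ is continuous, we can assign disjoint Borel sets to these values, each of $F$-mass equal to the probability of its value and contained in the corresponding cell $\Gamma_t$. Draw the $Y_t$ independently from $F$ conditioned on the sets assigned to the $Z_t^*$. Then $Y_t$ has law $F$, lies in $\Gamma_t$, and determines $Z_t^*$. In particular $V_t=(U_t,g_t)$.

For $1\le J\le\infty$, let the rule $Q_J$ read $Z_t^*$ and discard the levels above $J$. A key has entropy $O(j)$, and $\nu_j=O(b^{(d+1)j})$. Hence
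$$\operatorname{Ent}Q_J(Y_0)\le M\sum_{j=0}^J(b^{d+1}/A)^j.\tag{6}$$

**Step 2. Mixing.** Let $E$ and $E'$ depend on finitely many $Z_t$, with $t\le0$ and $t\ge k$ respectively. At each level, exactly one block $(l,i]$ has $l<k\le i$. We replace the checksums of these blocks by independent uniform variables, in the following order. Void blocks need no change.

1. If $l>0$, then $w_l$ lies in the gap and already makes the checksum uniform. The replacement does not alter the joint law of the two sides.
2. If $l\le0$ and $k_j\ge k$, condition on all underlying variables except $a_l,a_i'$. By Lemma 1, the replacement changes $\mathbb P(E\cap E')$ and $\mathbb P(E')$ by at most $q^{1-\nu_j/2}$.
3. Any remaining blocks contain $[1,k-1]$ and have level at most $J=\max\{j:k_j<k\}$. They are not void, so their forms in $U_1,\dots,U_{k_J}$ are jointly linearly independent. Nothing else on either side still depends on these vectors. This replacement also leaves the joint law unchanged.

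The modified future depends only on variables drawn at sites $\ge k$ and on fresh noise. It is therefore independent of the past. So the coefficient of $(Z_t)$ at lag $k$ is at most
$$2\sum_{j:\,k_j\ge k}q^{1-\nu_j/2}\le\exp(-b^{k+m}).$$
Consequently the lifetimes satisfy $\alpha(k)\le\exp(-b^k)$ for $k>m$, which is (A5).

**Step 3. Decoding.** Call $t$ *erased* if $C_t<\sup\Gamma_t$. These events are independent of one another and of the marks. Every censored site is erased. An uncensored site is erased only if $C_t\in\Gamma_t$, so (A7) bounds the erasure probability by $c'$.

Fix $J<\infty$, use the rule $Q_J$, and put $L=\lceil A^J\rceil$. From now on, only levels $j\le J$ are considered. Call $t$ *visible* if one of $t,\dots,t+m$ is uncensored. The records then reveal $Z_t$ up to level $J$.

Write equation (4) for each pair of consecutive visible $j$-marks in $[-L,L]$. Choose values $\widehat V_t$ at the invisible sites of $[-L,L]$ that violate as few of these equations as possible, and put $\widehat V_t=V_t$ elsewhere. We shall prove
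$$\mathbb P(\widehat V_0\ne V_0)\le MA^{-J}.\tag{7}$$

Let $S$ be the support of $\zeta=\widehat V-V$, and suppose $0\in S$. All sites of $S+[0,m]$ are erased. Call the maximal intervals of this set *bursts*. Write their lengths as $m+s_1,\dots,m+s_u$, and put $s=\sum s_i$. They leave $u+1$ *gaps* in $[-L,L+m]$, of which the outer two may be empty.

Fix a possible configuration of bursts and make the following definitions.

- $\mathcal B$ is the set of blocks that meet a burst and have both endpoints in $[-L,L+m]$. Put $N=|\mathcal B|$.
- A site $t$ in a gap is *safe* if $[t,t+m]$ lies in that gap and is not entirely erased.
- A mark in a gap is *extreme* if it is the first or last mark of its level in that gap.
- A mark is *defective* if it lies in a burst, or if it is extreme and not safe.
- $D$ is the number of defective marks plus the number of void blocks in $\mathcal B$.

**Claim 1.** *The decoder produces this configuration with probability at most $2B^s(c')^{s+um}\,\mathbb E[\lambda^N\Lambda^D]$.*

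**Claim 2.** *Define $\sigma>1$ by $A^{-\sigma}=30\lambda$. For large $m$,*
$$\mathbb E[\lambda^N\Lambda^D]\le\lambda^{-J}e^{2\Lambda(s+um)/m^2}\prod_{\text{gaps}}\omega(\ell),\qquad\omega(\ell)=M_0(1+\ell/m^2)^{-\sigma},$$
*where $\ell$ is the length of the gap and $M_0$ does not depend on $m$ or $J$.*

*Proof of Claim 1.* Every endpoint of a block in $\mathcal B$ lies in a burst or is extreme. Call such a block *clean* if it is not void and has no defective endpoint. There are at least $N-2D$ clean blocks. Each contains a whole burst, and hence meets $S$. Each also gives an equation that the decoder uses and that $V$ satisfies.

Now take an equation of the decoder that $V$ violates and whose interval meets $S$. If the interval is a true block, it is a void block of $\mathcal B$. Otherwise, a true block inside it meets $S$ and has an invisible endpoint strictly inside the interval. That endpoint is defective. So there are at most $D$ such equations.

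Equations whose intervals miss $S$ treat $V$ and $\widehat V$ alike. By minimality, $\widehat V$ violates the equations of at most $D$ clean blocks. Hence at least $N-3D$ clean blocks have $W_I(\zeta)=0$.

Thus either $D\ge\varepsilon N$, or at least $(1-3\varepsilon)N$ blocks of $\mathcal B$ satisfy
$$|I|\le n_j,\qquad\zeta|_I\ne0,\qquad W_I(\zeta)=0.$$
The indicator of the first alternative is at most $\lambda^N\Lambda^D$.

For the second, condition on the positions of the marks. There are at most $2^{(\kappa+1)s}$ candidates for $\zeta$. For each candidate, the events $W_I(\zeta)=0$ in question are independent, with probability at most $2^{1-\rho}$ by Lemma 3. The conditional probability of the second alternative is therefore at most
$$\min\{1,\ 4^N2^{(\kappa+1)(s-(1-3\varepsilon)dN)}\}\le B^s\lambda^N.$$
Here we used $\min(1,v)\le v^\tau$ with $\tau=\log_2B/(\kappa+1)\le1$.

Both alternatives are independent of the event that the bursts are erased, which has probability at most $(c')^{s+um}$. The claim follows.

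*Proof of Claim 2.* Integrate the keys in reverse order, using (5). Given the positions of the marks, the factor due to void blocks has expectation at most $\prod_{I\in\mathcal B}e^{p_j|I|/2}$, where $j$ is the level of $I$.

The number of $j$-blocks in $\mathcal B$ is at least the number of gaps containing a $j$-mark, minus one. After extracting $\lambda^{-J}$, we may therefore assign a factor $\lambda$ to each gap for each level marked in it. The resulting bound factorises over the bursts and gaps.

A burst of length $\ell$ contributes at most
$$\prod_j\{e^{p_j/2}(1+\Lambda p_j)\}^\ell\le e^{2\Lambda\ell/m^2}.$$

In a gap of length $\ell$, level $j$ contributes $e^{p_j\ell/2}$ if it has no mark. Otherwise it contributes $\lambda e^{p_jv/2}$, times $\Lambda$ for each unsafe extreme mark. Here $v$ counts the sites up to and including the first mark, together with those after the last mark.

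Call a site of the gap *crowded at level $j$* if it is among the last $m$ sites, or within distance $m$ of an extreme mark of lower level. There are at most $6jm$ such sites. Charge $\Lambda$ to every crowded extreme mark.

Given the marks, the uncrowded extreme marks of different levels depend for their safety on disjoint sets of sites. At each level, one of them is unsafe with probability at most $2(c')^m$. Integrating the erasures therefore costs at most $1+2\Lambda^2(c')^m\le2$ for each marked level.

Next, integrate the marks from level $J$ down to level 1. Fix the lower levels and either end of the gap. Let $v_t$ be the number of sites between $t$ and that end. For large $m$,
$$\sum_tp_je^{-p_jv_t/2}\Lambda^{\mathbf 1\{t\text{ crowded}\}}\le\min\{2+p_j+6jm\Lambda p_j,\ \Lambda p_j\ell\}\le\Sigma_j:=\min\{3,\Lambda p_j\ell\}.$$
Separate the cases of no mark, one mark, and at least two marks. Since $(1-p_j)e^{p_j/2}\le e^{-p_j/2}$, the expected factor at level $j$ is at most
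$$e^{-p_j\ell/2}+2\lambda e^{p_j/2}(\Sigma_j+\Sigma_j^2)\le e^{-p_j\ell/2}+10\lambda\Sigma_j.\tag{8}$$
This bound does not depend on the lower levels, so the bounds multiply.

Let $j_0$ be the number of integers $j\ge1$ with $p_j\ell\ge1$. Since $\ell\le2L+m+1$, we have $j_0\le J$. The product of (8) over $j>j_0$ is at most $e^{20\lambda\Lambda}$. The product over $j\le j_0$ is at most
$$(30\lambda)^{j_0}\prod_{i\ge0}\Big(1+\frac{e^{-A^i/2}}{30\lambda}\Big).$$
As $A^{j_0+1}>\ell/m^2$, the claim follows.

**Step 4. Summation.** Take $m$ so large that $c'e^{2\Lambda/m^2}\le c''$. Give a burst of length $m+s$ the weight $v(s)=(c'')^m(Bc'')^s$, and give a gap of length $\ell$ the weight $\omega(\ell)$. By the two claims, each configuration has probability at most $2\lambda^{-J}$ times the product of its weights.

Since $Bc''<1$ and $\sigma>1$,
$$\Big(\sum_sv(s)\Big)\Big(\sum_\ell\omega(\ell)\Big)=O\big(m^2(c'')^m\big).$$
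Fix $m$ large enough that this is at most $1/2$. Constants may now depend on $m$.

Consider the sequences gap, burst, …, gap of total length $\ell$ with $u$ bursts. Their longest piece has length at least $\ell/(2u+1)$, and its length is determined by the other pieces. Their total weight is therefore at most
$$M(2u+1)^{1+\sigma}2^{-u}(1+\ell)^{-\sigma}.$$
Summing over $u$ gives $M(1+\ell)^{-\sigma}$.

If the burst containing 0 has length $m+s$, it has at most $m+s$ possible positions. On each side it leaves a length $\ell$ with $(1+\ell)(1+m+s)\ge L$. Hence
$$\mathbb P(\widehat V_0\ne V_0)\le M\lambda^{-J}L^{-2\sigma}\sum_sv(s)(1+m+s)^{1+2\sigma}\le M(900\lambda)^J\le MA^{-J}.$$
This proves (7), uniformly over the laws $G$ satisfying (A7).

**Step 5. Conclusion.** We can make $A^{1/(d+1)}$ arbitrarily close to $1/c$ from below, by choosing $B$ close to $1/c$, then $\varepsilon$ small, then $d$ large.

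If $bc<1$, arrange that $A>b^{d+1}$. By (6), the rule $Q_\infty$ has finite rate. Its records determine those of every $Q_J$. Letting $J\to\infty$ in (7) shows that they determine $g_0$, and hence every $g_i$ by stationarity. This proves (a).

If $bc\ge1$, then (6) and (7) give error at most $MA^{-J}$ at rate at most $M(b^{d+1}/A)^J$. The exponent $\log A/\log(b^{d+1}/A)$ can be made larger than $\gamma'$. Since $e$ is non-increasing, this proves (b). ∎

### Proof of Lemmas 1–3

*Lemma 1.* Expand $\psi(a',\cdot)$ in the additive characters $\chi$ of $\mathbb F_q$. The coefficients have modulus at most one, and the trivial character gives the second expectation. For each other character, Parseval's identity gives
$$\mathbb E_{a'}\big|\mathbb E_a[\varphi(a)\chi(a\cdot a')]\big|^2\le q^{-\nu}.$$
Apply the Cauchy–Schwarz inequality and sum over $\chi$.

*Lemma 2.* The distance equals
$$\sum_v\sup_E\{\mathbb P(\xi=v,\xi'\in E)-\mathbb P(\xi=v)\mathbb P(\xi'\in E)\}.$$
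By Markov's inequality, the values of probability below $e^{-t/2}$ have total mass at most $2\operatorname{Ent}\xi/t$. There are at most $e^{t/2}$ other values, each contributing at most $e^{-t}$. Finally, $e^{-t/2}\le2/t$.

*Lemma 3.* Draw $\lceil2(N+1)/\eta^2\rceil$ independent uniform vectors. By Hoeffding's inequality and a union bound, with positive probability every non-trivial character has empirical mean at most $\eta$ in absolute value. Use the empirical law of such a draw. The indicator of a subspace of codimension $k$ is the average of the $2^k$ characters that are trivial on it, which gives the bound. ∎
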